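\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Wc}{{\mathcal W}}
\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\Zc}{{\mathcal Z}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Csf}{{\mathsf C}}
\newcommand{\Dsf}{{\mathsf D}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}

\begin{document}

\title{A Short Proof of the Asymmetric Coded Placement Theorem for
Combination Networks with End-User Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
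\maketitle

\begin{abstract}
Wan, Tuninetti, Ji and Piantanida found a cache size that suffices for
coded caching gain $g$ in the $(\Hsf,\rsf,\Msf,\Nsf)$ combination network,
for every integer $g$ from one to the number of users per relay. This paper
gives a short, self-contained proof of their theorem. The scheme is theirs,
with each file written as a polynomial that is evaluated at sets of users.
One inclusion-exclusion at a single user, already present in a later outline
by the same authors, gives the cache size. Balancing the traffic into and out
of a relay then gives the load of every link, with no network-wide count and
no binomial identities. The same viewpoint repairs the proof that this cache
size is at most that of the Zewail--Yener scheme with equal gain.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A cache-aided network operates in two steps. During {\it placement}, the
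users fill their memories before any request is known. During
{\it delivery}, a server answers one request per user with as little traffic
as it can. Maddah-Ali and Niesen (MAN)~\cite{MAN} showed that on a shared
link one XOR can serve $g$ users at once, provided that each of them has
stored the $g-1$ terms meant for the others. The traffic then drops by the
factor $g$, called the {\it coded caching gain}.

\paragraph*{\textbf{Combination networks}}
In the model of~\cite{Ji}, the server reaches the users only through $\Hsf$
relays, and there is one user for each set of $\rsf$ relays. An XOR keeps
its full gain if all of its recipients have a relay in common, but many
groups of users have none.

\paragraph*{\textbf{Past work with uncoded placement}}
The schemes of~\cite{Ji,WanUncoded,WanSRDS} keep the MAN placement and adapt
the delivery to the topology. Those of~\cite{Tang,Yan,Cheng} adapt the
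placement as well, by means of resolvable designs or placement delivery
arrays.

\paragraph*{\textbf{Past work with coded placement}}
Zewail and Yener~\cite{ZY} precode the files and run a separate MAN scheme
behind each relay. Wan, Ji, Piantanida and Tuninetti~\cite{WanBenefits}
showed that coded placement can beat every uncoded one. Our subject is
Theorem~1 of Wan, Tuninetti, Ji and Piantanida~\cite{WTJP}, whose scheme lets
different relays use the same cached symbols. The same authors outline that
scheme again in~\cite[Section~II-C]{WanRelays}. This outline is the shortest
account known to us and the closest to ours.

\paragraph*{\textbf{Contributions}}
We prove~\cite[Theorem~1]{WTJP} over its whole range of parameters. The
argument is simpler in three respects.
\begin{enumerate}
\item The two sums in the theorem are read off directly at one user. This
replaces two network-wide counts, an averaging over the users and three
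binomial identities in~\cite{WTJP}.
\item Files are polynomials and sets of users are evaluation points. The
network-wide collection that indexes the MDS code in~\cite{WTJP,WanRelays}
is never formed, and the only coding fact needed is interpolation.
\item The load of every link follows from the number of symbols that one
user receives. The load formula in~\cite{WTJP} presumes a symmetric
delivery, and the one in~\cite{WanRelays} is stated without proof.
\end{enumerate}
The scheme is due to~\cite{WTJP} and the first point is due
to~\cite{WanRelays}. Our saving over the latter is therefore modest: we
obtain a complete proof about as long as that outline, and we claim no new
coding idea. Polynomial evaluation is the code of Reed and
Solomon~\cite{RS}. Relabeling the relays is used to balance loads
in~\cite{Yan}, and our traffic count at a relay is that of~\cite{Tang} read
in the opposite direction. We also correct the proof of the comparison
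with~\cite{ZY} given in~\cite[Corollary~1]{WTJP}.

\paragraph*{\textbf{Paper Organization}}
Section~\ref{sec:model} sets up the problem and recalls the earlier
analysis. Section~\ref{sec:main} contains the proof and the comparison, and
Section~\ref{sec:conclusion} closes the paper.

\section{System Model and Related Results}
\label{sec:model}

\subsection{Notation}
We write $[n]:=\{1,\ldots,n\}$, use $\oplus$ for bit-wise XOR, and set
$\binom{x}{y}=0$ unless $0\le y\le x$. Fix $1\le\rsf\le\Hsf$. There are
$\Ksf:=\binom{\Hsf}{\rsf}$ users. User $k$ is linked to the relays in
$\Hc_k$, and each $\rsf$-subset of $[\Hsf]$ equals $\Hc_k$ for exactly one
$k$. A permutation of the relays therefore induces a permutation of the
users that preserves the links.

The users of relay $h$ form the set $\Uc_h$. The relays common to a set
$\Jc$ of users form the set
\begin{align}
\Rc_{\Jc}:=\{h\in[\Hsf]:\Jc\subseteq\Uc_h\}.
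\end{align}
Any $a$ distinct relays have exactly
\begin{align}
\Ksf_a:=\binom{\Hsf-a}{\rsf-a}
\end{align}
users in common, since such a user is specified by its other $\rsf-a$
relays. In particular $|\Uc_h|=\Ksf_1$.

\subsection{System Model}
The server holds files $F_1,\ldots,F_{\Nsf}$ of $\Bsf$ bits each and has a
separate link to each relay. All links are noiseless and orthogonal, and
the relays have no caches. Each user first stores at most $\Msf\Bsf$ bits
computed from the files. Then user $k$ asks for $F_{d_k}$, and all requests
are made public. The server transmits to the relays, each relay transmits
to its users, and every user must recover the file it asked for.

The {\it load} of a link is the number of bits it carries for the worst
requests, divided by $\Bsf$, as $\Bsf\to\infty$. It is enough to treat file
sizes in an arithmetic progression, because a bounded number of leftover
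bits can be sent uncoded at vanishing cost. Let $\Rsf_1$ be the largest
server-to-relay load and $\Rsf_2$ the largest relay-to-user load. As
in~\cite{WTJP}, a scheme has {\it coded caching gain} $g$ if its max-link
load is
\begin{align}
\max\{\Rsf_1,\Rsf_2\}=\frac{\Ksf_1(1-\Msf/\Nsf)}{\rsf\,g}.
\label{eq:gain}
\end{align}

\subsection{The Earlier Analysis}
\label{sub:earlier}
This subsection is for comparison only. The scheme of~\cite{ZY} attains
gain $g\in[\Ksf_1]$ with cache size
\begin{align}
\Msf_{\rm ZY}(g):=\Nsf\,\frac{g-1}{\Ksf_1}.
\label{eq:ZY}
\end{align}
The proof in~\cite{WTJP} works with the collection $\Zc_t$ of all $t$-sets
of users that have a common relay. It indexes an MDS code by $\Zc_{g-1}$ and
the XORs by $\Zc_g$. Averaging over the users gives
\begin{align*}
\frac{\Msf}{\Nsf}
=\frac{(g-1)|\Zc_{g-1}|}{(g-1)|\Zc_{g-1}|+g|\Zc_g|}.
\end{align*}
Both cardinalities are then expanded by inclusion-exclusion over all $\Hsf$
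relays. The result is brought to its final form with the identities
$t\binom{n}{t}=n\binom{n-1}{t-1}$ and
$\binom{\Hsf}{a}\Ksf_a=\binom{\rsf}{a}\Ksf$ and with Pascal's rule.

\section{Main Result}
\label{sec:main}

\begin{thm}[{\cite[Theorem~1]{WTJP}}]
\label{thm:main}
Let $g\in[\Ksf_1]$, and put
\begin{align}
\Csf&:=\sum_{a=1}^{\rsf}(-1)^{a-1}\binom{\rsf}{a}\binom{\Ksf_a-1}{g-2},\\
\Dsf&:=\sum_{a=1}^{\rsf}(-1)^{a-1}\binom{\rsf}{a}\binom{\Ksf_a}{g-1}.
\end{align}
The $(\Hsf,\rsf,\Msf,\Nsf)$ combination network with
$\Msf=\Nsf\Csf/\Dsf$ admits a scheme with coded caching gain $g$.
\end{thm}

\begin{IEEEproof}
For a user $k$, let
\begin{align*}
\Sc_k:=\bigcup_{h\in\Hc_k}\{\Wc\subseteq\Uc_h:|\Wc|=g-1\}.
\end{align*}
Any $a\ge1$ relays of $\Hc_k$ have $\Ksf_a$ common users, one of which is
$k$. The corresponding $a$ collections in this union thus share
$\binom{\Ksf_a}{g-1}$ sets, of which $\binom{\Ksf_a-1}{g-2}$ contain $k$.
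By inclusion-exclusion, {\it $\Sc_k$ has $\Dsf$ members, and $\Csf$ of them
contain $k$.}

\paragraph*{Placement}
Let $\Bsf=\Dsf\ell$, where $\ell\ge\Ksf$ is a multiple of $\rsf!$. View
$\ell$-bit {\it symbols} as elements of $\mathbb{F}_{2^\ell}$, and label the
subsets of $[\Ksf]$ by distinct symbols. Read the $\Dsf$ symbols of $F_i$
as the coefficients of a polynomial of degree less than $\Dsf$, and write
$F_i(\Wc)$ for its value at the label of $\Wc$. User $k$ stores $F_i(\Wc)$
for every $i\in[\Nsf]$ and every $\Wc\in\Sc_k$ containing $k$. This takes
$\Nsf\Csf$ symbols, that is, $\Msf$ files.

\paragraph*{Delivery}
For each set $\Jc$ of $g$ users with $\Rc_{\Jc}\ne\emptyset$, the server
cuts the symbol
\begin{align}
X_{\Jc}:=\bigoplus_{j\in\Jc}F_{d_j}(\Jc\setminus\{j\})
\end{align}
into $|\Rc_{\Jc}|\le\rsf$ equal pieces. Each relay in $\Rc_{\Jc}$ gets one
piece and passes it to the users in $\Jc$.

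User $k$ thus receives $X_{\Jc}$ exactly when $\Jc=\Wc\cup\{k\}$ with
$k\notin\Wc\in\Sc_k$. It has stored every term with $j\ne k$, because
$\Jc\setminus\{j\}$ belongs to $\Sc_k$ and contains $k$. Removing those
terms leaves $F_{d_k}(\Wc)$. Together with its cache, the user now knows
$F_{d_k}$ at all $\Dsf$ points of $\Sc_k$, and it recovers the file by
interpolation.

\paragraph*{Performance}
User $k$ receives $\Dsf-\Csf$ symbols. Its $\rsf$ links carry equal shares,
since exchanging two relays of $\Hc_k$ is a symmetry of the network that
fixes $k$ and preserves the piece sizes. So every relay-to-user link
carries $(\Dsf-\Csf)/\rsf$ symbols. Each bit that enters a relay leaves on
exactly $g$ of its $\Ksf_1$ outgoing links, so the relay receives
$\Ksf_1/g$ times that amount. Dividing by the file length of $\Dsf$ symbols
gives
\begin{align}
\Rsf_2=\frac{1-\Msf/\Nsf}{\rsf},\qquad
\Rsf_1=\frac{\Ksf_1}{g}\,\Rsf_2\ge\Rsf_2,
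\label{eq:loads}
\end{align}
which is~\eqref{eq:gain}.
\end{IEEEproof}

The case $g=1$ needs no separate treatment. There $\Sc_k=\{\emptyset\}$,
$\Csf=0$ and $\Dsf=1$, and the scheme is plain routing.

\subsection{Comparison between Theorem~\ref{thm:main} and~\cite{ZY}}
The next statement is~\cite[Corollary~1]{WTJP}, with the equality case
$g=1$ added. The proof given there passes through the inequality
$|\Zc_g|/|\Zc_{g-1}|\le(\Ksf_1-g+1)/g$. This fails for
$(\Hsf,\rsf,g)=(4,2,2)$, where the two sides equal $2$ and $1$, and it is
the reverse inequality that is needed. We use instead a double count of the
kind that goes back to Sperner~\cite{Sperner}.

\begin{cor}
\label{cor:comparison}
For $g\in[\Ksf_1]$ we have $\Nsf\Csf/\Dsf\le\Msf_{\rm ZY}(g)$. Equality
holds precisely when $g=1$ or $g\ge\Ksf_2+2$.
\end{cor}

\begin{IEEEproof}
Both sides vanish for $g=1$. Let $g\ge2$, so that $\Ksf_1\ge2$ and hence
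$2\le\rsf<\Hsf$. Fix a user $k$. For each of the $\Csf$ sets
$\Wc\in\Sc_k$ that contain $k$, put
\begin{align*}
n(\Wc):=\Big|\bigcup_{h\in\Rc_{\Wc}}\Uc_h\Big|.
\end{align*}
Such a set extends in $n(\Wc)-(g-1)$ ways to a $g$-set with a common relay.
There are $\Dsf-\Csf$ such $g$-sets containing $k$. Each arises from $g-1$
sets $\Wc$, obtained by deleting a user other than $k$. Therefore
\begin{align*}
\sum_{\Wc}\big(n(\Wc)-(g-1)\big)=(g-1)(\Dsf-\Csf).
\end{align*}
If $\bar n$ denotes the average of $n(\Wc)$, this reads
\begin{align}
\frac{\Csf}{\Dsf}=\frac{g-1}{\bar n}.
\label{eq:nbar}
\end{align}
Since $\rsf<\Hsf$, the sets $\Uc_h$ are distinct, and each has size
$\Ksf_1$. So $n(\Wc)\ge\Ksf_1$, with strict inequality exactly when $\Wc$
has at least two common relays. Two relays of $k$ have $\Ksf_2$ common
users, including $k$, so such a $\Wc$ exists if and only if
$g-1\le\Ksf_2$. Comparing~\eqref{eq:nbar} with~\eqref{eq:ZY} finishes the
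proof.
\end{IEEEproof}

\subsection{Numerical Results}
Take $\Hsf=4$, $\rsf=2$, $\Nsf=6$ and $g=2$. A user shares a relay with
four others, so $\Csf=1$ and $\Dsf=5$. It stores one value of each
polynomial and receives two more values of its own file on each link. Each
relay receives three symbols, which gives $\Msf=6/5$ and max-link load
$3/5$. According to~\cite[Example~2]{WanBenefits}, uncoded placement cannot
go below $157/255>3/5$ at this cache size. Some coding of the cache
contents is thus unavoidable in any proof of Theorem~\ref{thm:main}.

Table~\ref{tab:example} lists the quantities of this section for a larger
network with $\Ksf_1=10$ and $\Ksf_2=4$. As
Corollary~\ref{cor:comparison} predicts, the two cache sizes meet at $g=6$.

\begin{table}[t]
\centering
\caption{Cache sizes for $\Hsf=6$, $\rsf=3$ and $\Nsf=20$.}
\label{tab:example}
\begin{tabular}{cccccc}
\toprule
$g$ & $\Csf$ & $\Dsf$ & $\bar n$ & $\Nsf\Csf/\Dsf$ & $\Msf_{\rm ZY}(g)$\\
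\midrule
2 & 1   & 19  & 19    & 1.05 & 2\\
3 & 18  & 117 & 13    & 3.08 & 4\\
4 & 99  & 348 & 10.55 & 5.69 & 6\\
5 & 249 & 627 & 10.07 & 7.94 & 8\\
6 & 378 & 756 & 10    & 10   & 10\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusion}
The theorem of~\cite{WTJP} can be checked entirely at one user and its
relays. The denominator of the cache formula counts the values of a
polynomial that the user ends up knowing, and the numerator counts those it
stores. Their difference determines the load on every link. The same count
shows that the scheme needs the cache size of~\cite{ZY} with $\Ksf_1$
replaced, for $g\ge2$, by the average $\bar n\ge\Ksf_1$.

\end{document}
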